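# k-Anonymization with Minimal A-Posteriori Loss of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Gionis and Tassa measured the information lost in k-anonymization by means of entropy. For fixed $k$, hierarchical generalization and monotone costs, they approximated the minimal loss to within $O(\ln k)$. They also observed that their entropy measure only estimates the actual loss, which is the entropy that remains after the released table is compared with the unordered list of original records.

We show that the logarithmic guarantee does not extend to this a-posteriori loss, and we determine what replaces it. Assume P ≠ NP and fix $k\ge3$. For attributes with at most $m$ values, where $m\ge3$ is fixed, the best ratio achievable in polynomial time is $\Theta(k\log m/\log k)$. For $n$ records over unbounded domains it is $\Theta(k\log n/\log k)$, even with a constant number of attributes. The lower bounds hold for generalization by suppression. The matching algorithm applies to all generalization rules that allow an entry to be kept or suppressed. We also show that evaluating the a-posteriori loss to high precision is #P-hard.

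## 1 Introduction

Suppose that a town publishes the results of a health survey of all its residents. To protect them, it blurs their ages, addresses and professions until every row agrees with at least $k-1$ others on those attributes. A researcher who reads the table also holds the population register. She therefore knows which combinations of age, address and profession occur, though not the row in which each one occurs.

How much has the blurring hidden from her? If only $k$ residents fit some group of $k$ identical rows, she knows who they are. If almost all of them have the same profession, then erasing it hid very little. If the rows fit thousands of interchangeable residents, the same erasure may hide a great deal. The loss in one entry thus depends on the rest of the table. We study how well the total loss can be minimized.

### 1.1 Measuring the loss of information

Meyerson and Williams [MW04] counted suppressed entries and proved that optimal k-anonymization is NP-hard. Aggarwal et al. [AFK+05] gave an $O(k)$-approximation for hierarchical generalization. Gionis and Tassa [GT09] introduced entropy-based measures and obtained the ratio $O(\ln k)$ in time $O(n^{2k})$. Kenig and Tassa [KT12] gave a more practical algorithm with that ratio. The published inapproximability results that we know of concern the number of suppressed entries and give constant factors [BDD07, BW10, CPS10].

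The entropies in [GT09] are computed from the a-priori frequencies of values in each column. Section 4.2.1 of that paper shows by examples that the actual loss, computed from a-posteriori probabilities, may be smaller or larger. It leaves open whether that loss can be computed in polynomial time. We know of no earlier bounds on the problem of minimizing it.

Adversaries who consider all consistent matchings between original and released data appear in [LNR05, GMT08]. Martin et al. [MKM+07] proved #P-hardness of disclosure probabilities under logical background knowledge.

### 1.2 Our contribution

Our main result is that, for fixed $k\ge3$ and $m\ge3$, approximating the minimal a-posteriori loss to within $\Omega(k\log m/\log k)$ is NP-hard (Theorem 4.1). This is almost exponentially larger in $k$ than the guarantee of [GT09]. Over unbounded domains the bound becomes $\Omega(k\log n/\log k)$, so no ratio that depends only on $k$ is possible unless P = NP. Both bounds are tight up to an absolute constant (Theorem 5.1).

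Three further results complete the comparison with [GT09].

- Evaluating the a-posteriori loss to high precision is #P-hard, even for one attribute generalized by intervals (Theorem 3.3). This answers the question above. The proof builds on a recent counting theorem of Liu and Meng [LM26].
- For fixed $k$, an optimal solution for the entropy measure may be worse than the a-posteriori optimum by a factor of $\Omega(n)$ (Example 6.1).
- The restriction to hierarchies in [GT09] is necessary. For every fixed non-hierarchical collection of allowed subsets, $k\ge3$ and $\delta>0$, the entropy and monotone entropy optima are NP-hard to approximate to within $n^{1-\delta}$ (Theorem 6.2).

### 1.3 Organization of the paper

Section 2 fixes notation, and Section 3 defines the a-posteriori measure. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 returns to the a-priori measures, and Section 7 lists open problems. The #P-hardness proof is in the appendix.

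## 2 Preliminaries

A database $D=(R_1,\dots,R_n)$ consists of $n\ge k$ records over attributes $A_1,\dots,A_r$. Equal records with different indices count as different members of $D$. We let $m$ bound the number of distinct values in a column, so one may always take $m\le n$.

Each attribute has a collection $\overline A_j$ of allowed subsets. **Throughout, $\overline A_j$ contains all singletons and the full set $A_j$**, which is written $*$. If it contains nothing else, we speak of *suppression*. It is *proper* if any two of its members are disjoint or nested, that is, if it is a hierarchy.

A *generalization* $g(D)$ consists of rows $\overline R_1,\dots,\overline R_n$ with $R_i(j)\in\overline R_i(j)\in\overline A_j$. A row *shows* the value $v$ in attribute $j$ if its entry there is $\{v\}$. A record $R$ *fits* row $i$ if $R(j)\in\overline R_i(j)$ for all $j$. A *class* is a maximal set of identical rows, and $g(D)$ is a *k-anonymization* if every class has at least $k$ rows.

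A partition $\gamma$ of $D$ into clusters of size at least $k$ gives a k-anonymization $g_\gamma$: in each cluster, suppress exactly the attributes that are not constant on it.

We write $\log$ for $\log_2$, $H$ for entropy, and $h$ for the binary entropy function. Let $X_j$ be the $j$th value of a uniformly random record. The *entropy measure* $\Pi_{\rm e}$ of [GT09] charges $H(X_j\mid X_j\in B)$ for an entry $B$ in column $j$. The *monotone entropy measure* $\Pi_{\rm me}$ multiplies this charge by $\Pr(X_j\in B)$.

## 3 The a-posteriori measure

**Definition 3.1.** A permutation $\pi$ of $\{1,\dots,n\}$ is a *consistent ordering* if $R_{\pi(i)}$ fits row $i$ for every $i$. With $\pi$ uniform among the consistent orderings, the *a-posteriori loss* is
$$\Pi_{\rm ap}(D,g(D))=\sum_{i=1}^n\sum_{j=1}^r H\big(R_{\pi(i)}(j)\big).$$
Its minimum over all k-anonymizations of $D$ is denoted $OPT$.

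This formalizes the calculation in Examples 4.4 and 4.5 of [GT09], and it gives the values $2$ and $3\log3$ found there.

We shall often use the following estimate. For $k\ge3$,
$$k\cdot H\Big(1-\frac2k,\frac1k,\frac1k\Big)=(k-2)\log\frac{k}{k-2}+2\log k\le2\log e+2\log k\le4\log k.\tag{1}$$

**Example 3.2.** Consider two clusters and a column that is suppressed in both. In that column, the first cluster has $k-2$ ones and two zeros, and the second has $k-2$ twos and two zeros. If another attribute shows different values for the two clusters, the column loses at most $8\log k$ bits, by (1). If all attributes are suppressed, it loses at least $2(k-2)$ bits. The a-priori measures charge this column the same amount in both cases. □

**Theorem 3.3.** *Fix $k\ge2$. Given $D$, a k-anonymization $g(D)$ and an integer $b$ in unary, computing $\Pi_{\rm ap}(D,g(D))$ to within $2^{-b}$ is #P-hard under polynomial-time Turing reductions. This holds (i) for a single attribute generalized by intervals, and (ii) for generalization by suppression.*

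The proof is in the appendix. High precision is essential here. Consistent orderings are perfect matchings of a bipartite graph, so they can be sampled almost uniformly [JSV04]. Hence the loss can be estimated to any inverse-polynomial additive error in randomized polynomial time. The more serious obstacle is optimization.

## 4 Hardness of approximating the minimal loss

**Theorem 4.1.** *There are absolute constants $\kappa>0$ and $r_0$ with the following property. Fix $k\ge3$ and consider generalization by suppression. Unless P = NP, no polynomial-time algorithm always finds a k-anonymization whose a-posteriori loss is at most*

1. *$\kappa\,\dfrac{k\log m}{\log k}\cdot OPT$, on databases with at most $m$ values per attribute, for any fixed $m\ge3$;*
2. *$\kappa\,\dfrac{k\log n}{\log k}\cdot OPT$, on databases with $r_0$ attributes.*

We reduce from three-dimensional matching. An instance consists of disjoint sets $X,Y,Z$ of size $q$ and a set of triples $T\subseteq X\times Y\times Z$. Petrank [Pet94] proved that there are constants $\Delta$ and $\varepsilon\in(0,1)$ for which the following is NP-hard: given an instance in which each element lies in at most $\Delta$ triples, distinguish the case that there is a perfect matching from the case that every matching has at most $(1-\varepsilon)q$ triples.

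As in [MW04, GT09], a triple is represented by a value that occurs exactly $k$ times. Bounded-degree instances were used to limit the number of attributes in [BW10, CPS10]. The new ingredient is the effect in Example 3.2: one shown value identifies a cluster, and thereby nearly reveals all of its suppressed entries.

Call a set of $k-2$ identical records a *group*.

**Lemma 4.2.** *Suppose that the records of $u$ groups all fit exactly the same rows, and that these groups have distinct values in attribute $j$. Then column $j$ contributes at least $(k-2)\,u\log u$ to $\Pi_{\rm ap}$.*

**Proof.** Exchanging two of the groups is a bijection on consistent orderings. So row $i$ receives a record from each group with the same probability $p_i$, and $\sum_ip_i=k-2$. With probability $up_i$, the row receives a record from one of the groups. Given this event, its $j$th value is uniform over $u$ values. Conditioning on the indicator of the event does not increase entropy, so $H(R_{\pi(i)}(j))\ge up_i\log u$. Summing over $i$ proves the claim. □

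### 4.1 A constant number of attributes

We first prove part 2. Every triple meets at most $3(\Delta-1)$ others. We may therefore color the triples greedily with $r_0=3\Delta-2$ colors so that intersecting triples have different colors.

Create a group for each $x\in X$ and a single record for each element of $Y\cup Z$. Thus $n=kq$. In attribute $j$, the value of an element $v$ is the triple of color $j$ that contains $v$. If there is no such triple, the value is $v$ itself. A triple $e$ occurs as a value in exactly $k$ records, which form a set $S_e$. Every other value occurs fewer than $k$ times.

**Completeness.** Given a perfect matching, use its sets $S_e$ as clusters. The rows of $S_e$ show $e$, so every consistent ordering fills them with the records of $S_e$, in uniformly random order. By (1),
$$OPT\le4r_0q\log k.\tag{2}$$

**Soundness.** Take any k-anonymization. A shown value must be shared by the records of an entire class. Hence only triples can be shown, and a class that shows $e$ consists exactly of the rows of $S_e$. Distinct classes are disjoint, so the shown triples form a matching $M$.

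The groups of the elements of $X$ not covered by $M$ fit precisely the fully suppressed rows. They have distinct values in every attribute. If $|M|\le(1-\varepsilon)q$, then Lemma 4.2 gives
$$\Pi_{\rm ap}\ge r_0(k-2)\,\varepsilon q\log(\varepsilon q).\tag{3}$$

We may assume $n\ge(k/\varepsilon)^2$. Since $k-2\ge k/3$, the ratio of the bounds in (3) and (2) is at least $\varepsilon k\log n/(24\log k)$.

Consequently, when a perfect matching exists, an algorithm with a smaller ratio must return a table with $|M|>(1-\varepsilon)q$. The matching $M$ can be read from that table without evaluating its loss. This decides Petrank's problem.

### 4.2 A bounded number of values

We now prove part 1. With few values available, a group cannot have its own value in every column. Instead, we give it twins with which it can be confused.

Let $t=m-1\ge2$. For each *copy* $c\in\{1,\dots,t\}$, create a group $G_{x,c}$ for every $x\in X$ and a single record $(v,c)$ for every $v\in Y\cup Z$. Thus $n=tkq$. For $e=(x,y,z)\in T$, put
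$$S_{e,c}=G_{x,c}\cup\{(y,c),(z,c)\}.$$

Let $W=n|T|tm$. There are two kinds of attributes, both with values in $\{0,\dots,t\}$.

- Each $x\in X$ has $W$ identical *heavy attributes*. They equal $c$ on $G_{x,c}$, for every $c$, and $0$ elsewhere.
- Each pair $(e,c)$, with $e=(x,y,z)\in T$ and $c<t$, has a *key attribute*. It equals $c'$ on $G_{x,c'}$, for every $c'$. It equals $c$ on $(y,c)$ and $(z,c)$, and $0$ elsewhere.

In the key $(e,c)$, the value $c$ occurs exactly on $S_{e,c}$. Every other nonzero value of any attribute occurs $k-2$ times. Copy $t$ has no keys, which ensures that every other group has a twin that cannot be identified by a key.

**Completeness.** Given a perfect matching $M$, use the clusters $S_{e,c}$ for $e\in M$ and $1\le c\le t$. Consider any consistent ordering.

For $c<t$, the rows of $S_{e,c}$ show $c$ in the key $(e,c)$, so they receive exactly the records of $S_{e,c}$. The records of copy $t$ therefore occupy the rows of copy $t$. If $x\notin e$, then the rows of $S_{e,t}$ show $0$ in the heavy attributes of $x$. Hence $G_{x,t}$ also stays in the rows of its own cluster.

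So the rows of each cluster receive its own group and two single records. Only the $W$ heavy attributes of that group vary on these records, and each contributes $k\,h(2/k)\le4\log k$. All key attributes together contribute at most $n|T|t\log m\le W$. There are $tq$ clusters, whence
$$OPT\le5tqW\log k.\tag{4}$$

**Soundness.** Take any k-anonymization. For $c<t$, let $M_c$ be the set of triples $e$ for which some row shows $c$ in the key $(e,c)$. Let $M_t=\emptyset$. As before, each $e\in M_c$ makes the rows of $S_{e,c}$ a class, so $M_c$ is a matching. No other nonzero value is shown.

For $x\in X$, let $u_x$ be the number of copies $c$ for which $M_c$ does not cover $x$. Consider the corresponding $u_x$ groups $G_{x,c}$. They differ only in the heavy attributes of $x$ and in the keys of triples that contain $x$. In each of these attributes their values are nonzero and are shown in no row. Hence these groups fit exactly the same rows. Applying Lemma 4.2 to every heavy attribute gives
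$$\Pi_{\rm ap}\ge W(k-2)\sum_{x\in X}u_x\log u_x.$$

Suppose that $|M_c|\le(1-\varepsilon)q$ for all $c$. Since $M_t$ is empty, the mean of the numbers $u_x$ is at least
$$1+\varepsilon(t-1)\ge\max\{\varepsilon t,\ t^{\varepsilon}\}.$$
The function $u\log u$ is convex and increasing on $[1,\infty)$, so
$$\Pi_{\rm ap}\ge W(k-2)\,q\,\varepsilon^2t\log t.\tag{5}$$

As $\log t\ge\frac12\log m$, the ratio of the bounds in (5) and (4) is at least $\varepsilon^2k\log m/(30\log k)$. An algorithm with a smaller ratio decides Petrank's problem, by inspection of the matchings $M_c$. Taking $\kappa=\varepsilon^2/31$ proves both parts of Theorem 4.1. □

### 4.3 Dependence between attributes

Gionis and Tassa also suggest accounting for dependence between columns. One might suspect that the repeated columns above exploit its omission. In fact, Theorem 4.1 holds, with $\kappa/2$ in place of $\kappa$, for both of the joint measures
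$$H\big(R_{\pi(1)},\dots,R_{\pi(n)}\big)\ \le\ \sum_iH\big(R_{\pi(i)}\big).$$

In both completeness arguments, the right-hand side is at most $4\log k$ per cluster, by (1). For copy $t$, note that all its single records are equal.

For soundness, condition on the set of rows occupied by each family of interchangeable groups. The arrangements of the families are then independent and uniform, and the ordered table determines them. A family of $u$ groups has
$$\frac{(u(k-2))!}{((k-2)!)^u}\ge(u!)^{k-2}\ge u^{u(k-2)/2}$$
arrangements. It thus contributes at least $\frac12(k-2)u\log u$ to the left-hand side. The same calculations now apply, without the factors $r_0$ and $W$.

## 5 Approximating the minimal loss

**Theorem 5.1.** *Let $k\ge2$, and let the collections $\overline A_j$ be proper or not. A k-anonymization with*
$$\Pi_{\rm ap}\le512\,\frac{k\log m}{\log k}\cdot OPT$$
*can be found deterministically in time $n^{O(k)}\,\mathrm{poly}(r)$. One with $\Pi_{\rm ap}\le8k\log m\cdot OPT$ can be found in time polynomial in $n$, $r$ and $k$.*

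Let $d(S)$ be the number of attributes that are not constant on $S$. For a family $\gamma$, let $d(\gamma)=\sum_{S\in\gamma}d(S)$. The function $d$ is monotone, and it is *sub-additive*: $d(S\cup S')\le d(S)+d(S')$ whenever $S\cap S'\ne\emptyset$.

A suppressed entry loses at most $\log m$ bits, and a shown entry loses none. Thus a partition $\gamma$ with cluster sizes in $[k,2k-1]$ satisfies
$$\Pi_{\rm ap}(D,g_\gamma(D))\le2k\log m\cdot d(\gamma).\tag{6}$$

We use the conversion of covers into partitions from [MW04, GT09]. A cover by sets with sizes in $[s,2s-1]$ becomes a partition with sizes in that range, at no increase in $d$, as follows. While two sets share a record, remove it from one that has more than $s$ records. If both have exactly $s$ records, unite them.

### 5.1 A reference clustering

Let $p_{S,j}$ be the empirical distribution of attribute $j$ on $S$, and put
$$I(S)=|S|\sum_jH(p_{S,j})=\sum_{R\in S}\sum_j\log\frac1{p_{S,j}(R(j))}.$$

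**Lemma 5.2.** *There is a partition $\gamma^*$ of $D$, with cluster sizes in $[k,2k-1]$, such that $\sum_{S\in\gamma^*}I(S)\le OPT$.*

**Proof.** Split the classes of an optimal anonymization into sets of rows with sizes in $[k,2k-1]$. For such a set $Q$, let $\pi(Q)$ be the set of records that a random consistent ordering places in it.

The rows of $Q$ are identical. So, for each $i\in Q$, the distribution of $R_{\pi(i)}(j)$ is $\mathbb E\,p_{\pi(Q),j}$. By concavity of entropy, the rows of $Q$ contribute at least $\mathbb E\,I(\pi(Q))$ to the loss. Some $\pi$ therefore satisfies $\sum_QI(\pi(Q))\le OPT$. □

The next lemma is the source of the factor $\log k$ in the denominator.

**Lemma 5.3.** *There are nonnegative numbers $a(R)$, for $R\in D$, and $b(S)$, for $S\in\gamma^*$, such that*
$$d(U)\le b(S)+\sum_{R\in U}a(R)\qquad\text{for all }U\subseteq S\in\gamma^*,\tag{7}$$
$$\Lambda:=\sum_{R\in D}a(R)+\sqrt k\sum_{S\in\gamma^*}b(S)\le\frac{4\,OPT}{\log k}.\tag{8}$$

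**Proof.** Call a value $v$ of attribute $j$ *rare* in $S$ if $p_{S,j}(v)\le k^{-1/2}$. Let $a(R)$ count the attributes in which the value of $R$ is rare in its cluster. Let $b(S)$ count the attributes with at least two values that are not rare in $S$. An attribute that varies on $U$ is counted by $b(S)$ or by $a(R)$ for some $R\in U$. This proves (7).

Each rare entry contributes at least $\frac12\log k$ to $I(S)$. Hence $\sum_Ra(R)\le2\,OPT/\log k$.

An attribute counted by $b(S)$ has a value with frequency $p\in(k^{-1/2},\frac12]$. It contributes at least $k\,h(p)\ge k\,h(k^{-1/2})\ge\frac12\sqrt k\log k$ to $I(S)$. Hence $\sqrt k\sum_Sb(S)\le2\,OPT/\log k$. □

In particular, $d(\gamma^*)\le\Lambda$. The greedy algorithm of [GT09], applied to $d$, would guarantee a partition of cost $O(\Lambda\log k)$. To match the lower bound we need cost $O(\Lambda)$.

### 5.2 Merging blocks

We use the following result of Imielińska, Kalantari and Khachiyan [IKK93]. In a complete graph with nonnegative weights, the lightest spanning forest whose trees all have at least $\ell$ nodes can be approximated to within a factor of $2$ in polynomial time. Forests were first used for k-anonymization in [AFK+05].

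**Lemma 5.4.** *Let $\mathcal P$ be a partition of $D$ into blocks, and give each pair of blocks $P,P'$ the weight $d(P\cup P')$. Let $\ell\ge2$. Suppose that some spanning forest of weight $w$ has at least $\ell$ blocks in every tree. Then one can find in polynomial time a partition $\mathcal Q$ with $d(\mathcal Q)\le4w$, each of whose sets is a union of between $\ell$ and $2\ell-1$ blocks.*

**Proof.** Monotonicity and sub-additivity imply that the weights satisfy the triangle inequality. Find a suitable forest of weight at most $2w$. Traverse each tree and skip repeated nodes, obtaining paths of total weight at most $4w$. Cut these into subpaths of $\ell$ to $2\ell-1$ nodes. By sub-additivity, the union of the blocks on a subpath costs at most the weight of that subpath. □

This already gives the fully polynomial algorithm. Take single records as blocks, and $\ell=k$. In a cluster $S\in\gamma^*$, a star with a uniformly random center has expected weight
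$$\sum_{R\in S}\sum_j\big(1-p_{S,j}(R(j))\big)\le I(S).$$
So there is a suitable forest of weight at most $OPT$. Lemma 5.4 and (6) give the ratio $8k\log m$. For $k<16$, this also proves the first bound in Theorem 5.1.

### 5.3 The approximation algorithm

Assume $k\ge16$. Put $s=\lfloor\sqrt k\rfloor$ and $\ell=\lfloor k/(2s)\rfloor$. Then
$$\ell\ge2,\qquad k/4\le\ell s\le k/2,\qquad 2k/s\le4\sqrt k.$$

**Phase 1: Forming small blocks.** Cover $D$ by the greedy rule [Chv79]: repeatedly choose a set of exactly $s$ records that minimizes the ratio of $d$ to the number of newly covered records. Convert the cover into a partition $\mathcal P$ with block sizes in $[s,2s-1]$.

**Phase 2: Merging.** Apply Lemma 5.4 to $\mathcal P$ and $\ell$. The resulting partition $\mathcal Q$ has sets of size at least $\ell s\ge k/4$ and less than $4\ell s\le2k$.

**Phase 3: Completing.** Replace each set of $\mathcal Q$ that has fewer than $k$ records by a superset of size $k$ with minimal $d$. Convert this cover into a partition $\gamma$ with sizes in $[k,2k-1]$, and output $g_\gamma(D)$.

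Exhaustive search in Phases 1 and 3 gives the stated running time. By (6) and (8), the next lemma completes the proof of Theorem 5.1.

**Lemma 5.5.** *We have $d(\mathcal P)\le5\Lambda$, $d(\mathcal Q)\le56\Lambda$ and $d(\gamma)\le64\Lambda$.*

**Proof.** *Phase 1.* Charge each record the ratio of the greedy step that first covers it. These charges sum to the cost of the cover.

Fix $S\in\gamma^*$. Write $b=b(S)$, let $a_1\ge a_2\ge\cdots$ be the numbers $a(R)$ for $R\in S$, and let $A$ be their sum. List the records of $S$ in reverse order of coverage. Just before the $i$th record of this list is covered, at least $i$ records of $S$ are uncovered.

- If $i\ge s$, then $s$ of the uncovered records have $a(R)\le a_{i-s+1}$. By (7), the charge is at most $b/s+a_{i-s+1}$.
- If $i<s$, then some uncovered record has $a(R)\le a_i$. Add to it the $s-1$ other records of $S$ with the smallest values of $a$. Those values sum to at most $sA/k$. By (7), the charge is at most $b+a_i+sA/k$.

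The total charge in $S$ is therefore at most
$$(2k/s+s)\,b+2A+s^2A/k\le5\sqrt k\,b+3A.$$
Summing over $S$ gives $d(\mathcal P)\le5\Lambda$.

*Phase 2.* Assign the fraction $|P\cap S|/|P|$ of each block $P$ to each cluster $S\in\gamma^*$. Every cluster receives a total between $k/(2s)$ and $2k/s$. By integrality of network flows, we can assign each block wholly to a cluster that it meets, so that every cluster receives between $\ell$ and $\lceil2k/s\rceil$ blocks.

Join the blocks assigned to $S$ by a path, which has at most $4\sqrt k$ edges. Choose a record $R_P\in P\cap S$ in each of them. By sub-additivity and (7), an edge $PP'$ has weight at most
$$d(P)+d(P')+b(S)+a(R_P)+a(R_{P'}).$$
Every block lies on at most two edges, and the records $R_P$ are distinct. So these paths form a forest of weight at most $2d(\mathcal P)+4\Lambda\le14\Lambda$. Lemma 5.4 gives $d(\mathcal Q)\le56\Lambda$.

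*Phase 3.* Let $S(R)$ be the cluster of $R$ in $\gamma^*$, and let $Q\in\mathcal Q$ have fewer than $k$ records. For each $R\in Q$, the set $Q\cup S(R)$ has at least $k$ records and costs at most $d(Q)+d(S(R))$. Averaging over $R\in Q$, we see that completing $Q$ adds at most $\frac4k\sum_{R\in Q}d(S(R))$ to its cost. The total increase is at most
$$\frac4k\sum_{S\in\gamma^*}|S|\,d(S)\le8\,d(\gamma^*)\le8\Lambda.\qquad\square$$

## 6 Comparison with the a-priori measures

Minimizing $\Pi_{\rm e}$ or $\Pi_{\rm me}$ can give a much larger a-posteriori loss than Theorem 5.1 does.

**Example 6.1.** Consider suppression, for which $\Pi_{\rm e}=\Pi_{\rm me}$. Let $k\ge2$ and $\rho\ge1$. Let $n\ge3\rho k^4$ be a multiple of $k$, and put $W=\lfloor n/(3\rho k^4)\rfloor$.

The first attribute takes $n/k$ values, each $k$ times, and so divides the records into sets of size $k$. Call $k$ of these sets *special*. There are $W$ further identical attributes. They number the records of each special set $1,\dots,k$, and equal $0$ elsewhere.

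The first attribute has entropy $\log(n/k)$. Each other attribute has entropy at most
$$\frac{k^2}n\log\frac{en}k\le\frac{2k^2}n\log\frac nk.$$
Suppressing the $W$ attributes in the $k^2$ special records thus gives a k-anonymization with $\Pi_{\rm e}\le\frac2{3\rho}\log(n/k)$. So no $\rho$-approximate solution for $\Pi_{\rm e}$ suppresses any entry of the first attribute. Every such solution has $\Pi_{\rm ap}=Wk^2\log k$.

On the other hand, suppressing only the first attribute in the special records gives a k-anonymization with $\Pi_{\rm ap}=k^2\log k$. The ratio is $W$, which is $\Omega(n)$ for fixed $k$ and $\rho$. □

Theorem 5.1 does not require proper collections. The guarantee of [GT09] does, and it extends to no other collection, not even to the intervals of a three-element set.

**Theorem 6.2.** *Fix an attribute $A$ with a collection $\overline A$ that is not proper, an integer $k\ge3$, and $\delta\in(0,1)$. On databases whose attributes are all copies of $(A,\overline A)$, approximating the minimum of $\Pi_{\rm e}$, or of $\Pi_{\rm me}$, to within $n^{1-\delta}$ is NP-hard.*

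**Proof.** Partition into triangles is NP-hard, and the graphs built in the proof in [GJ79] contain no $K_4$. Given such a graph on $3q$ vertices, add $k-3$ independent sets of size $q$, each joined to all vertices outside it. The new graph has no $K_{k+1}$. It can be partitioned into cliques of size at least $k$ exactly when the original can be partitioned into triangles. Let $v$ be its number of vertices.

Since $\overline A$ is not proper, there are $B,B'\in\overline A$ and values, which we name $1,2,3$, with $1\in B\setminus B'$, $2\in B\cap B'$ and $3\in B'\setminus B$.

Create a record for every vertex. For each vertex $w$, create an attribute that equals $1$ on $w$, $2$ on its neighbors, and $3$ on the other vertices. Create a last attribute that equals $3$ on all vertices. Finally, add $N=v^{\lceil4/\delta\rceil}$ all-$1$ records and $N$ all-$3$ records.

Under either measure, an entry $B$ or $B'$ costs at most $h(v/N)$. An entry that contains both $1$ and $3$ has probability at least $2/3$, and no value has conditional probability above $2/3$ in it. So it costs at least $\frac23\log\frac32>\frac13$.

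In every attribute, the values of a clique lie in $B$ or in $B'$. A clique partition therefore gives cost at most $v(v+1)h(v/N)$.

Conversely, suppose that no entry contains both $1$ and $3$. By the attribute of $w$, the class of a vertex $w$ contains no non-neighbor and no all-$3$ record. By the last attribute, it contains no all-$1$ record. These classes thus form a clique partition.

The gap is $\Omega(N/(v^3\log N))$, which exceeds $n^{1-\delta}$ for large $v$. □

## 7 Conclusions

The $O(\ln k)$ guarantee of Gionis and Tassa depends on two features of their model: a-priori probabilities and proper collections. Assume P ≠ NP and fix $k\ge3$. With a-posteriori probabilities, the best ratio is $\Theta(k\log m/\log k)$ for $m\ge3$. With a-priori probabilities and a collection that is not proper, even $n^{1-\delta}$ is out of reach.

Two questions remain open. The first concerns binary attributes, where Theorem 5.1 applies but our lower bound does not, since it needs two twin values and a third value for all other records. The second is whether the ratio $O(k\log m/\log k)$ can be reached in time polynomial in $k$. Our fully polynomial algorithm misses it by a factor of $\log k$.

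## 8 Appendix

### 8.1 Proof of Theorem 3.3(i)

A square 0/1 matrix is *monotone* if the ones of row $i$ form an interval $[\alpha_i,\beta_i]$ and both endpoint sequences are nondecreasing. Liu and Meng [LM26, Corollary 1.2] proved that computing the permanent of a monotone matrix is #P-hard. Such a matrix has positive permanent exactly when its diagonal consists of ones, and its transpose is then monotone too [DJM17, Lemmas 12 and 7]. We assume throughout that the permanent is positive.

We must enforce k-anonymity, and then recover a permanent from a sum of entropies.

**Step 1: Repeating rows.** Let $M$ be monotone of order $N$. Divide its columns, from left to right, into blocks: a block that starts at $p$ ends at $p'=\max\{\beta_i:\alpha_i\le p\}\ge p$. A row with $\alpha_i\le p$ has $\beta_i\le p'$, and a row with $\alpha_i>p$ has $\beta_i\ge p'$. Hence the rows and blocks together, sorted lexicographically, have nondecreasing endpoints.

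Replace every column by $\sigma+1$ copies. For each block $B$, add $\sigma|B|$ rows that cover exactly the copies of its columns. After sorting, this gives a square monotone matrix $M_\sigma$, and
$$\operatorname{per}M_\sigma=\Phi(\sigma)\prod_B(\sigma|B|)!,\qquad\Phi(\sigma)=\sum_f\prod_{x=1}^N(\sigma+1)_{|f^{-1}(x)|}.$$
Here $(y)_i=y(y-1)\cdots(y-i+1)$. The sum ranges over maps $f$ from the original rows to allowed original columns that send exactly $|B|$ rows into each block $B$.

The polynomial $\Phi$ has degree at most $N$, and $\Phi(0)=\operatorname{per}M$. Interpolate from $\sigma=k,\dots,k+N$ and transpose. It then suffices to treat monotone matrices in which every row occurs at least $k$ times.

**Step 2: Reducing to a ratio.** Write $M'$ for $M$ without its first row and column. By repeated deletion, it suffices to compute $\rho=\operatorname{per}M'/\operatorname{per}M$. Equal rows are consecutive. So, in every matrix encountered, each row that differs from the first still occurs at least $k$ times.

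**Step 3: Reading the ratio from entropies.** Let the first row of $M$ occur $q$ times. For $z\in\{k,k+1\}$, modify $M$ as follows.

1. Add $2z-1$ new columns on the left.
2. Extend the first $q$ rows over the new columns, and add $z-1$ more copies of them. Call this set of rows $Q$.
3. Add a set $Z$ of $z$ rows that cover the new columns and the first old column.

Regard the columns as distinct values of one attribute and the rows as intervals. The matrix is monotone with positive permanent, so it describes a k-anonymization.

The numbers of consistent orderings in which the first old column does not go to $Z$, and does go to $Z$, are respectively
$$(2z-1)_z\,(q+z-1)_{z-1}\operatorname{per}M\qquad\text{and}\qquad z\,(2z-1)_{z-1}\,(q+z-1)_z\operatorname{per}M'.$$
The second number divided by the first is $q\rho$. This is at most $1$, since it is the probability that a random perfect matching of $M$ gives the first column to one of the first $q$ rows. So the second case has probability $\tau=q\rho/(1+q\rho)\le\frac12$, which does not depend on $z$.

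Partition the rows into $Z$, $Q$ and the remaining classes, and let $C(x)$ be the part that receives column $x$. A row of a part $C$ receives $x$ with probability $\Pr(C(x)=C)/|C|$. Therefore
$$\Pi_{\rm ap}=\sum_C|C|\log|C|+\sum_xH(C(x)).$$

The first sum is known. For an old column, the distribution of $C(x)$ is a mixture, with weights $1-\tau$ and $\tau$, of distributions determined by $M$ and $M'$. It does not depend on $z$. A new column goes to $Z$ with probability
$$\frac{z-\tau}{2z-1}=\frac12+\frac u{2z-1},\qquad u=\frac12-\tau,$$
and otherwise goes to $Q$. Subtracting the losses of the two instances thus yields
$$F(u)=(2k+1)\,h\Big(\frac12+\frac u{2k+1}\Big)-(2k-1)\,h\Big(\frac12+\frac u{2k-1}\Big).$$

The expansion
$$h\Big(\frac12+x\Big)=1-\frac1{\ln2}\sum_{j\ge1}\frac{(2x)^{2j}}{2j(2j-1)}$$
shows that $F(u)=2+\sum_{j\ge1}c_ju^{2j}$ with all $c_j>0$. Hence $F(u')-F(u)\ge c_1(u'-u)^2$ for $0\le u\le u'\le\frac12$.

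Bisection now determines $u$, and so $\rho$, to any polynomial number of bits. Since $\rho$ is rational, with denominator at most the factorial of the order of $M$, continued fractions recover it exactly. □

### 8.2 Proof of Theorem 3.3(ii)

Start from an instance built above, with records $1,\dots,n$. Replace the value $x$ by the bits $\mathbf 1[x>j]$, for $1\le j<n$. Replace the interval $[\alpha,\beta]$ by the row with $1$ for $j<\alpha$, with $*$ for $\alpha\le j<\beta$, and with $0$ for $j\ge\beta$. This is a k-anonymization by suppression with the same consistent orderings.

Now append an attribute that holds $x$ and is suppressed in every row. The consistent orderings again do not change, and the loss increases by exactly the loss of the interval instance. Two evaluations therefore determine that loss. □
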